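# Image Tag Completion with Fewer Tags than Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low rank recovery completes the tags of an image collection when each image carries at least as many tags as there are topics. Real images carry far fewer, and many of those are wrong. We give a polynomial time algorithm whose log loss approaches that of the best model with $r$ topics, of which each image mixes $s$. It needs no assumption on the topics or on how the tags were produced. For every fixed integer $j\ge1$, about $s(r/s)^{1/j}$ tags per image suffice, given $m^j\,\mathrm{poly}(r,\log m)$ images over a vocabulary of size $m$. If only a fraction $\alpha$ of the tags is genuine and the rest is adversarial, the Kullback–Leibler error approaches the optimal bound $\log(1/\alpha)$. We also prove a lower bound for low degree tests that matches both exponents, $1/j$ and $j$.

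**Keywords:** Tag completion, missing/noisy tags, topic models, improper learning, computational-statistical trade-offs.

## 1 Introduction

Tag completion asks for the relevant tags of an image, given a few unreliable ones. Feng, Feng, Jin and Jain [10] model the tags of each image as draws from one column of a rank $r$ probability matrix, which they estimate by a convex program. They aim for an efficient replacement for topic models that provably copes with both missing and noisy tags.

Two gaps separate that aim from the available theory. First, recovering a general rank $r$ matrix takes on the order of $r$ tags per image, whereas most experiments in [10] use three or four. Second, the analysis assumes that every tag comes from the model, whereas the experiments replace up to 90% of the tags by wrong ones.

The first gap has a natural explanation: a collection has many topics, but one image involves only a few of them, say $s$. An exhaustive search over models can exploit this and needs about $s\log r$ tags per image. We ask how much of this saving survives in polynomial time, when the topics are unknown and arbitrary and the tags need not follow the model.

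Our method, *tag completion by residual forecasting* (TCRF), never estimates a topic. It predicts the tags one at a time, keeping each prediction error nearly uncorrelated with low degree polynomials of the earlier errors on the same image. The accumulated error then has small moments in every fixed direction, including the directions defined by the unknown topics.

There are three contributions. Below, $n$ is the number of images, $m$ the vocabulary size and $k$ the number of tags per image. Logarithmic factors are omitted.

1. **Few tags.** TCRF competes with every such topic model on every tag sequence, once $k\gg s(r/s)^{1/j}$ and $n\ge m^jk^{5j}$. A second version works for all $n$ and needs $r(n+m)$ tags in total.
2. **Any noise level.** If a fraction $\alpha>0$ of the tags is genuine, the clean distributions are recovered with the smallest possible worst-case divergence, up to a vanishing term.
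3. **An exact trade-off.** Let $k=s(r/s)^\gamma$, where $0<\gamma<1$ and $1/\gamma$ is not an integer. Suppose that $r=m^{o(1)}$ and that $r/s$ exceeds every power of $\log m$. Then $m^{\lceil1/\gamma\rceil+o(1)}$ images suffice in polynomial time. A smaller exponent would solve a planted testing problem on which all low degree tests provably fail. With unlimited time, $m^{1+o(1)}$ images suffice.

Section 2 discusses earlier work and Section 3 defines TCRF. Section 4 proves its guarantee, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Related Work

**Low Rank Probability Matrices.** The bounds for nuclear norm penalized likelihood in [10,5] deteriorate with the ratio between the largest and smallest probabilities. (Lemma 1 of [10], which bounds $\ell_1$ distance by $\chi^2$ divergence, also lacks a square root. We do not use it.) Jain and Orlitsky [16] remove this ratio and obtain nearly optimal $\ell_1$ recovery from $\tilde O(r(n+m))$ samples. Their result covers real rank and gives a better $\ell_1$ rate than ours when the model is exact. It does not go below $r$ tags per image, and it assumes that the data follow the model.

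**Topic Models and Dictionaries.** Our benchmark is probabilistic latent semantic analysis [15] with sparse weights. Maximum likelihood for topic models is NP-hard [4]. Provable learning algorithms rely on conditions such as anchor words [4], or a Dirichlet prior with independent topic vectors [2]. Arora et al. [3] use $\tilde O(s^2)$ words per document when the topics are known and well conditioned.

The closest earlier result is the improper dictionary learner of Hazan and Ma [13], which already trades a root of $r$ against a power of $m$ by means of high moments. For atoms with entries bounded by one and coefficients of $\ell_1$ norm $b$, it encodes fully observed vectors with length $\tilde O(b^2r^{1/p})$, using $m^{O(p)}$ examples. For topics, $b$ is $m$ times the largest tag probability. This is at least $r$ when the topics have disjoint supports, so the saving disappears. Our bound has no such factor and holds for log loss on arbitrary tag sequences. We also determine the exponent of $m$.

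**Techniques.** We use defensive forecasting [22], and the reduction from calibration to online linear optimization [1,8]. The idea that calibration yields competitiveness is central to omniprediction [11]. Our two online learners come from [6] and [12]. The moment bound is a pathwise form of Hoeffding's two-point comparison [14], in the spirit of [20]. The lower bound follows the use of random constraint problems in [7] and is modeled on the planted problems of [9,17].

## 3 Tag Completion by Residual Forecasting (TCRF)

### 3.1 Residual Forecasting

Let $m,k\ge2$. Image $i\in[n]$ has tags $x_{i1},\dots,x_{ik}\in[m]$, and $N=nk$. A matrix $C=(c_1,\dots,c_n)$ is an **$(r,s)$-topic matrix** if there are distributions $q_1,\dots,q_r$ on $[m]$ such that
$$c_i=\sum_{t=1}^r\theta_{it}q_t,$$
where each $\theta_i$ is a probability vector with at most $s$ nonzero entries. We allow $r>m$.

For matrices whose columns are distributions, $\mathrm{KL}(P\|Q)=\frac1n\sum_i\mathrm{KL}(p_i\|q_i)$. We write $|\cdot|_1$ for the entrywise $\ell_1$ norm, $|\cdot|$ for the Euclidean norm and $|\cdot|_*$ for the spectral norm. Logarithms are natural unless a base is shown.

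Let $U$ be the least power of two with $U\ge mk$, and let $\ell=1+\log_2U$. An *allocation* is a vector $u\in\mathbb Z_{\ge0}^m$ with sum $U$. It defines the forecast
$$f(x)=\frac{u(x)+1}{U+m}.$$
For a scalar or vector valued function $g(x,v)$ of a tag $x$ and a number $v\ge1$, put
$$\partial g(u,x)=\sum_{y\ne x,\ u(y)>0}\frac{u(y)}U\,\big[g(x,u(x)+1)-g(y,u(y))\big].\tag{1}$$
This compares the value of $g$ at the observed tag with its average under the allocation. We apply it to the features
$$\psi(x,v)=e_x\otimes\big(\min\{1,2^h/v\}\big)_{h=0}^{\ell-1}\in\mathbb R^{m\ell}.$$

TCRF visits the images in order, and the tags of each image in order. At position $a$ of image $i$ it does the following.

1. Build a real *score* $g(x,v)$ from the earlier tags, by one of the two rules below.
2. Choose an allocation $u_{ia}$ maximizing $\sum_y\sum_{v=1}^{u(y)}g(y,v)$. Call its forecast $f_{ia}$.
3. Read $x_{ia}$. Set $R_{ia}=\partial\psi(u_{ia},x_{ia})$ and $W_{ia}=W_{i,a-1}+R_{ia}$, where $W_{i0}=0$.

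The completed matrix $\hat Q$ has columns $\hat q_i=\frac1k\sum_af_{ia}$.

**Moment Rule of Order $j$.** Let $M=(1+m\ell)^j$, $G=(3\ell)^{2j}$ and $\eta=\sqrt{M/n}/(2G)$. With $\bar W=(1,W_{i,a-1}/k)$, define the $M\times M$ matrix
$$T_{ia}(z)=\bar W^{\otimes j}\big(\bar W^{\otimes(j-1)}\otimes(0,z)\big)^\top,\qquad z\in\mathbb R^{m\ell}.$$
Let $\mathcal X$ be the set of positive semidefinite $2M\times2M$ matrices with diagonal entries at most one. Write $X^\circ$ for the upper right $M\times M$ block of $X$. The score is $g(x,v)=\langle X_{ia}^\circ,T_{ia}(\psi(x,v))\rangle$, where
$$X_{ia}=\arg\max_{X\in\mathcal X}\ \eta\sum_{i'<i}\langle X^\circ,T_{i'a}(R_{i'a})\rangle+\log\det(I+X).\tag{2}$$

**Spectral Rule.** Let $\eta=1/(16\sqrt{k(n+m)})$ and $\mu=64\eta m$. Obtain $\chi(x,v)$ from $\psi(x,v)$ by multiplying each coordinate of level $h$ by $\sqrt{U/2^h}$. Define symmetric matrices of order $n+m\ell$ by
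$$J_i(z)=\begin{pmatrix}0&e_iz^\top\\ ze_i^\top&0\end{pmatrix},\qquad E_i=\begin{pmatrix}e_ie_i^\top&0\\0&0\end{pmatrix},\qquad Y_{ia}=J_i(\partial\chi(u_{ia},x_{ia}))-\mu E_i.$$
Let $\Pi$ be $\exp(\eta\sum Y)$ normalized to trace one, where the sum is over all earlier rounds. The score is
$$g(x,v)=\big\langle\Pi,\ J_i(\chi(x,v))+4\eta J_i(\chi(x,v))^2\big\rangle.$$

Neither rule uses $r$, $s$ or the noise level.

### 3.2 Incorporating Visual Features

Suppose each image comes with a tag distribution $\pi_i$ predicted from its visual content. Append to $\psi(x,v)$ the $\ell$ coordinates $\min\{1,2^h\pi_i(x)/v\}$. Use the moment rule with $M=(1+(m+1)\ell)^j$ and $G=(6\ell)^{2j}$.

The appended coordinate of level $h$ serves as the test of Lemma 2 below, for $q=\pi_i$ and $\beta=2^h/U$. The proof for the moment rule then applies with $\pi_i$ as one of the $r$ topics, although it changes from image to image. The constant 10 in the requirement on $n$ becomes 20.

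### 3.3 Implementation

Step 2 is a knapsack problem with integer budget $U$. Dynamic programming solves it in $O(mU^2)$ operations. Problem (2) is a concave maximization, and entrywise accuracy $1/n$ suffices. In the range of Theorem 1 we have $M\le n$. For the spectral rule it suffices to compute scores to accuracy $1/(2N)$.

Both versions are therefore deterministic and run in time $\mathrm{poly}(n,m,k)$, with an exponent independent of $j$.

## 4 Theoretical Guarantee of TCRF

**Theorem 1.** *Let $1\le s\le r$. Run TCRF in one of two ways.*

- *Use the moment rule of order $j$, assume $n\ge m^j(10k\ell)^{5j}$, and put $K=js\,(3r\ell/s)^{1/j}$.*
- *Use the spectral rule, for any $n$, and put $K=200\,r\ell\,(1+m/n)\log^2(n+m\ell)$.*

*Define $\varepsilon(t)=6\sqrt{K/t}+10K\ell/t$. The following hold for every $(r,s)$-topic matrix $C$.*

*(a) For every sequence of tags,*
$$\frac1N\sum_{i,a}\log\frac{c_i(x_{ia})}{f_{ia}(x_{ia})}\le\varepsilon(k).$$

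*(b) If the tags are drawn independently from the columns of an arbitrary probability matrix $P$, then with probability at least $1-\delta$,*
$$\mathrm{KL}(P\|\hat Q)\le\mathrm{KL}(P\|C)+\varepsilon(k)+\ell\sqrt{\log(1/\delta)/(2N)}.$$

*(c) Let $0<\alpha\le1$. If $\Pr[x_{ia}=x\mid\text{earlier tags}]\ge\alpha c_i(x)$ for all $i,a,x$, then*
$$\mathbb E\,\mathrm{KL}(C\|\hat Q)\le\log(1/\alpha)+\varepsilon(\alpha k).$$

In (a), $C$ may be the global maximum likelihood model chosen in hindsight. Part (c) covers an adversary who sees the past and takes over each tag with probability $1-\alpha$. With the spectral rule, $K/k=\tilde O(r(n+m)/N)$. The sample size sought in [10] is thus attained for topic matrices when $n\ge m$, without bounds on the probabilities and in the presence of noise.

The proof starts with two lemmas.

**Lemma 1.** *The allocation $u$ chosen in Step 2 satisfies $\partial g(u,x)\le0$ for every tag $x$.*

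*Proof.* Moving one unit from $y$ to $x\ne y$ cannot increase the objective. Hence every bracket in (1) is nonpositive. ∎

The next lemma expresses a clipped likelihood ratio through a linear test of the residual. The test does not depend on the forecast.

**Lemma 2.** *For every distribution $q$ and every $\beta\in(0,1]$, there is $\lambda=\lambda(q,\beta)\in[0,1]^{m\ell}$ such that $\sum_{x,h}\lambda_{xh}^22^h/U\le\beta$ and, for all $u$ and $x$,*
$$\min\Big\{\frac12,\ \frac{\beta Uq(x)}{u(x)+1}\Big\}-\beta\ \le\ \langle\lambda,\partial\psi(u,x)\rangle\ \le\ 1.$$

*Proof.* Fix $x$ and put $b=\beta Uq(x)\le U$. If $b<1$, set $\lambda_{x0}=b$. Otherwise write $b$ as a convex combination of the powers of two that enclose it, and let $\lambda_{xh}$ be the coefficient of $2^h$. All other entries are zero. In both cases $\sum_h\lambda_{xh}\le1$ and $\sum_h\lambda_{xh}2^h=b$. Summing over $x$ gives the first claim.

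The function $\phi(x,v)=\langle\lambda,\psi(x,v)\rangle$ is nonnegative and nonincreasing in $v$. It is at most $\min\{1,b/v\}$, and it equals $b/v$ for $v\ge\max\{1,2b\}$. Hence $\phi(x,v)\ge\min\{1/2,b/v\}$, and $\partial\phi\le1$.

Inserting the missing term $y=x$ in (1) can only decrease $\partial\phi$, by monotonicity. Therefore
$$\partial\phi(u,x)\ge\phi(x,u(x)+1)-\sum_{y:u(y)>0}\frac{u(y)}U\phi(y,u(y))\ge\phi(x,u(x)+1)-\beta.\qquad∎$$

Put $\sigma_\beta=\max\{2j,\sqrt{2jk\beta}\}$. For $A\ge1$, call a run **$(j,A)$-balanced** if
$$\frac1n\sum_i\langle\lambda(q,\beta),W_{ik}\rangle^{2j}\le A\,\sigma_\beta^{2j}\qquad\text{for all }q\text{ and }\beta.\tag{3}$$
This condition concerns one topic at a time. The next theorem shows that it controls all sparse mixtures. Given $C$, write
$$z_{ia}(x)=\frac{Uc_i(x)}{u_{ia}(x)+1}\in[0,U],\qquad z_{ia}=z_{ia}(x_{ia}).$$

**Theorem 2.** *Suppose the run is $(j,A)$-balanced, and put $K=js(Ar\ell/s)^{1/j}$. For every $(r,s)$-topic matrix $C$ and every $B\ge1$,*
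$$\frac1N\sum_{i,a}\min\{z_{ia},B\}\le1+3\sqrt{KB/k}+9KB/k.$$

*Proof.* Let $\mathcal B=\{1,\frac12,\dots,\frac1U\}$, which has $\ell$ elements, and put
$$\zeta_{it}=\max_{\beta\in\mathcal B}|\langle\lambda(q_t,\beta),W_{ik}\rangle|/\sigma_\beta.$$
By (3), $\frac1n\sum_{i,t}\zeta_{it}^{2j}\le Ar\ell$. Let $S_i$ be the support of $\theta_i$. The inequalities of Hölder and Jensen give
$$\frac1n\sum_i\Big(\sum_{t\in S_i}\zeta_{it}^2\Big)^{1/2}\le s^{\frac12-\frac1{2j}}(Ar\ell)^{\frac1{2j}}=\sqrt{K/j}.\tag{4}$$

Fix $i$. For $t\in S_i$, let $\beta_t$ be the largest element of $\mathcal B$ not exceeding $\theta_{it}/(2B)$, or $1/U$ if there is none. Put $\gamma_t=\max\{\theta_{it}/\beta_t,2B\}$. Then
$$2B\le\gamma_t\le4B,\qquad\theta_{it}\le\gamma_t\beta_t\le\theta_{it}+2B/U,\qquad\gamma_t\sigma_{\beta_t}\le8jB+\sqrt{8jkB\theta_{it}}.$$
For the last inequality, $\gamma_t^2\beta_t\le4B\theta_{it}$ in the first case, and $\sigma_{\beta_t}=2j$ in the second.

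The function $\min\{\cdot,B\}$ is subadditive on nonnegative numbers. Together with Lemma 2, this gives
$$\min\{z_{ia},B\}\le\sum_{t\in S_i}\gamma_t\min\Big\{\frac12,\frac{\beta_tUq_t(x_{ia})}{u_{ia}(x_{ia})+1}\Big\}\le\sum_{t\in S_i}\gamma_t\big(\beta_t+\langle\lambda(q_t,\beta_t),R_{ia}\rangle\big).$$
Sum over $a$, and use $2k\le U$ and the Cauchy–Schwarz inequality:
$$\sum_a\min\{z_{ia},B\}\le k+sB+\big(8jB\sqrt s+\sqrt{8jkB}\big)\Big(\sum_{t\in S_i}\zeta_{it}^2\Big)^{1/2}.$$
Average over $i$ by (4) and divide by $k$. The result follows because $js\le K$. ∎

It remains to show that both rules produce balanced runs.

**Theorem 3.** *On every sequence of tags:*

*(i) the moment rule of order $j$ is $(j,3)$-balanced if $n\ge m^j(10k\ell)^{5j}$;*

*(ii) the spectral rule is $(1,A)$-balanced with $A=200(1+m/n)\log^2(n+m\ell)$.*

*Proof of (i).* Fix $\lambda=\lambda(q,\beta)$. Write $d_{ia}=\langle\lambda,R_{ia}\rangle$ and $w_{ia}=\langle\lambda,W_{ia}\rangle$. By Lemma 2, $d_{ia}\in[-\beta,1]$.

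*Step 1: each residual is nearly uncorrelated with powers of its past.* We use the following bound [21, Theorem 2.11]. For $n$ convex losses that are $G$-Lipschitz in some norm, follow-the-regularized-leader with a $\kappa$-strongly convex regularizer has regret at most the range of the regularizer plus $nG^2/\kappa$.

Apply this to (2) for a fixed $a$, in the maximum entry norm. Since $|R_{ia}|_1\le2\ell$ and $|\bar W|_1\le3\ell$, we have $|T_{ia}(R_{ia})|_1\le G$. By Hadamard's inequality, $0\le\log\det(I+X)\le2M\log2$ on $\mathcal X$.

With $Z=I+X$, the second derivative of $-\log\det Z$ in a symmetric direction $H$ is $|Z^{-1/2}HZ^{-1/2}|_F^2$, a squared Frobenius norm. For each entry, this is at least $H_{bc}^2/(Z_{bb}Z_{cc})\ge H_{bc}^2/4$. The regret is therefore at most
$$2M\log2/\eta+4\eta nG^2\le5G\sqrt{Mn}.$$
Solving (2) approximately adds at most $G$.

By Lemma 1 and the linearity of $T_{ia}$, every gain $\langle X_{ia}^\circ,T_{ia}(R_{ia})\rangle$ is nonpositive. Hence
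$$\sum_i\langle X^\circ,T_{ia}(R_{ia})\rangle\le6G\sqrt{Mn}\qquad\text{for all }X\in\mathcal X.$$
Every matrix $yy'^\top$ with $y,y'\in[-1,1]^M$ occurs as some $X^\circ$. Take $y$ and $y'$ to be tensor products of copies of $(0,\lambda)$ and $(1,0)$, with either sign. This yields
$$\Big|\sum_iw_{i,a-1}^{\,b}\,d_{ia}\Big|\le6k^bG\sqrt{Mn},\qquad b=0,\dots,2j-1.\tag{5}$$

*Step 2: comparison with a random walk.* Let $\xi_1,\xi_2,\dots$ be independent, with mean zero and values in $\{-\beta,1\}$. Their variance is $\beta$. Put $\Sigma_b=\xi_1+\dots+\xi_b$ and $F_a(w)=\mathbb E(w+\Sigma_{k-a})^{2j}$. Since $F_a$ is convex, for $d\in[-\beta,1]$ we have
$$F_a(w+d)\le\frac{1-d}{1+\beta}F_a(w-\beta)+\frac{\beta+d}{1+\beta}F_a(w+1)=F_{a-1}(w)+d\,H_a(w),$$
where $H_a(w)=(F_a(w+1)-F_a(w-\beta))/(1+\beta)$. Telescoping gives
$$w_{ik}^{2j}\le\mathbb E\Sigma_k^{2j}+\sum_ad_{ia}H_a(w_{i,a-1}).\tag{6}$$

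We can write $H_a(w)=2j\,\mathbb E(w+\xi+\Sigma_{k-a})^{2j-1}$, where $\xi$ is independent and uniform on $[-\beta,1]$. Here $|\xi+\Sigma_{k-a}|\le k$. Expand in powers of $w$ and apply (5). The last term of (6), summed over $i$, is then at most
$$k\cdot2j(2k)^{2j-1}\cdot6G\sqrt{Mn}=6j(6k\ell)^{2j}\sqrt{Mn}\le n.$$
The final inequality uses $M\le(2m\ell)^j$, $36j^2\le36^j$ and the assumption on $n$.

Finally, let $t=2j/\sigma_\beta\le1$. Then $\mathbb Ee^{\pm t\Sigma_k}\le e^{k\beta t^2}\le e^{2j}$. The inequality $y^{2j}\le(2j/(et))^{2j}(e^{ty}+e^{-ty})$ gives $\mathbb E\Sigma_k^{2j}\le2\sigma_\beta^{2j}$. Averaging (6) proves (3) with $A=3$.

*Proof of (ii).* Summing two geometric series shows that $|\chi(x,v)|^2\le4U/v$. Fix a round. Write $u=u_{ia}$, $x=x_{ia}$, $Y=Y_{ia}$, $\tilde R=\partial\chi(u,x)$ and $\chi_y=\chi(y,u(y))$. Consider the positive semidefinite quadratic form $V(z)=\langle\Pi,J_i(z)^2\rangle$.

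The vectors $\chi_y$ have disjoint supports. So $\sum_y\frac{u(y)}U\chi_y\chi_y^\top$ has spectral norm at most 4 and trace at most $4m$. The matrix $J_i(z)^2$ is block diagonal with blocks $|z|^2e_ie_i^\top$ and $zz^\top$. Hence
$$\sum_y\frac{u(y)}UV(\chi_y)\le4(m\Pi_{ii}+1).$$
Convexity of $V$ and the bound $V(z-z')\le2V(z)+2V(z')$ now give
$$V(\tilde R)\le2\,\partial(V\circ\chi)(u,x)+16(m\Pi_{ii}+1).$$
By Lemma 1, $\langle\Pi,J_i(\tilde R)\rangle+2\eta V(\tilde R)\le32\eta(m\Pi_{ii}+1)$. Also $Y^2\preceq2J_i(\tilde R)^2+2\mu^2E_i$ and $\eta\mu\le1/4$. Therefore
$$\langle\Pi,Y+\eta Y^2\rangle\le32\eta+\Pi_{ii}(32\eta m-\mu+2\eta\mu^2)\le32\eta.$$

We have $|\eta Y|_*\le4\eta\sqrt U+\eta\mu\le1$, so $e^{\eta Y}\preceq I+\eta Y+\eta^2Y^2$. The Golden–Thompson inequality states that $\operatorname{tr}e^{Z+Z'}\le\operatorname{tr}(e^Ze^{Z'})$ for symmetric $Z,Z'$. It follows that each round multiplies $\operatorname{tr}\exp(\eta\sum Y)$ by at most $1+32\eta^2$.

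Let $\tilde W$ have rows $\sum_a\partial\chi(u_{ia},x_{ia})$. Then
$$|\tilde W|_*\le k\mu+\lambda_{\max}\Big(\sum_{i,a}Y_{ia}\Big)\le k\mu+32\eta N+\frac{\log(n+m\ell)}\eta.$$
Rounding the scores adds at most one, and the total is at most $20\sqrt{k(n+m)}\log(n+m\ell)$. The first claim of Lemma 2 gives $\sum_i\langle\lambda,W_{ik}\rangle^2\le\beta|\tilde W|_*^2$. Since $\sigma_\beta^2\ge2k\beta$, this proves (3). ∎

Theorems 2 and 3 together give the two values of $K$ in Theorem 1. To pass to logarithms, define
$$\Lambda(z)=\int_1^\infty\min\{z,b\}\,\frac{db}{b^2}.$$
This equals $z$ for $0\le z\le1$ and $1+\log z$ for $z\ge1$. In particular, $\Lambda(z)\ge\max\{0,1+\log z\}$.

**Corollary 1.** *In the setting of Theorem 1, for every tag sequence and every $\alpha\in(0,1]$,*
$$\frac1N\sum_{i,a}\frac{\Lambda(\alpha z_{ia})}\alpha\le1+6\sqrt{\frac K{\alpha k}}+\frac{9K\ell}{\alpha k}\le1+\varepsilon(\alpha k)-\frac1k.$$

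*Proof.* For $z\le U$ we have $\Lambda(\alpha z)/\alpha=\int_1^\infty\min\{z,B(b)\}\,b^{-2}db$, where $B(b)=\min\{b,U\}/\alpha$. Integrate Theorem 2, using $\int_1^\infty b^{-3/2}db=2$ and $\Lambda(U)\le\ell$. ∎

*Proof of Theorem 1.* Since $c_i(x)/f_{ia}(x)=(1+m/U)z_{ia}(x)$ and $m/U\le1/k$,
$$\log\frac{c_i(x)}{f_{ia}(x)}\le\log\frac1\alpha+\Lambda(\alpha z_{ia}(x))-1+\frac1k.\tag{7}$$
Part (a) follows from (7) and Corollary 1 with $\alpha=1$.

For (b), we may assume that $\mathrm{KL}(P\|C)$ is finite. Convexity of the divergence gives
$$\mathrm{KL}(P\|\hat Q)-\mathrm{KL}(P\|C)\le\frac1N\sum_{i,a}\sum_xp_i(x)\log\frac{c_i(x)}{f_{ia}(x)}.$$
Apply (7) with $\alpha=1$. The sum $\sum_xp_i(x)\Lambda(z_{ia}(x))$ is the conditional mean of $\Lambda(z_{ia})\in[0,\ell]$ given the earlier tags. The Azuma–Hoeffding inequality and Corollary 1 finish the proof.

For (c), convexity gives $\mathrm{KL}(C\|\hat Q)\le\frac1N\sum_{i,a}\mathrm{KL}(c_i\|f_{ia})$. Since $\Lambda\ge0$,
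$$\sum_xc_i(x)\Lambda(\alpha z_{ia}(x))\le\frac1\alpha\,\mathbb E[\Lambda(\alpha z_{ia})\mid\text{earlier tags}].$$
Combine this with (7) and Corollary 1. ∎

### 4.1 Impact of Sparsity, Noise and Running Time

**Sparsity.** For $j=\lceil\log(3r\ell/s)\rceil$ we have $K\le ejs$. So $\tilde O(s)$ tags per image suffice, given quasi-polynomially many images. Order $s$ is necessary even for known topics. To see this, take $s$ pairs of tags, and let each image be uniform on one random tag from each pair. With $k\le s/2$, half of the pairs are unseen, and the expected divergence is at least $\frac12\log2$.

**Noise.** The term $\log(1/\alpha)$ is unavoidable when $1/\alpha$ is an integer at most $m$. Let all tags come from the uniform mixture of $1/\alpha$ topics with disjoint supports. Any of these topics could be the genuine one, and every estimate has average divergence at least $\log(1/\alpha)$ from them.

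**Running time.** Every distribution on $b$ points is at most $1+1/k$ times a distribution whose entries are multiples of $1/(b(k+1))$. There are at most $(e(k+2))^b$ of the latter. Round the topics and weights in this way, and forecast with the uniform Bayesian mixture of all rounded models. Its excess log loss per tag is
$$O\Big(\frac{rm\log k}{N}+\frac{s\log(rk)}k\Big).$$
Thus $rm$ images suffice in exponential time when $k\gg s\log(rk)$. Any need for $m^j$ images in this range must be computational.

## 5 A Matching Lower Bound

A function of many tags has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ of them. This includes all polynomials of degree $D$ in the tag indicators.

**Theorem 4.** *Let $j\ge2$, and let $L\ge2j$ be a power of two. Put $r=4sL^{j-1}$, and let $m$ be a multiple of $r$. Suppose that*
$$k\le\frac{sL}{100\log m}=\frac{s\,(r/4s)^{1/(j-1)}}{100\log m}.$$
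*There are distributions $\mathbb P_0,\mathbb P_1$ on arrays of $nsL$ tags with the following properties.*

*(a) Suppose an algorithm receives $k$ independent tags from each column of an arbitrary $P$. Suppose that, with probability $1-\delta$, its output satisfies $\mathrm{KL}(P\|\hat Q)\le\min_C\mathrm{KL}(P\|C)+1/20$, where $C$ ranges over $(r,s)$-topic matrices. Then one call to it distinguishes $\mathbb P_0$ from $\mathbb P_1$, with error probability at most $\delta+e^{-nsL/700}$.*

*(b) If $\Delta:=n(r^5D/m)^j\le1$, then every $F$ of degree at most $D$ satisfies*
$$|\mathbb E_1F-\mathbb E_0F|\le\sqrt{\Delta\,\mathrm{Var}_0F}.$$

Theorem 4 is unconditional. Reading it as a bound on all polynomial time algorithms requires the hypothesis that they do no better than low degree tests on this problem [18]. The problem is a noisy planted constraint problem with $(2j-1)$-wise uniform constraints. For such problems, the exponent $j$ agrees with the known statistical and sum-of-squares thresholds [9,17].

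Under that hypothesis, Theorems 1 and 4 determine the exponent of $m$. For $r=m^{o(1)}$ and fixed $j$, it equals $j$ throughout the range
$$s(r/s)^{1/j}\ll k\ll s(r/s)^{1/(j-1)},$$
where $\ll$ hides powers of $\log m$. Other values of $r$ and $m$ are covered by rounding down.

*Proof. Construction.* Write $L=2^b$. There is a binary linear code of length $L$ and dimension at most $(j-1)b+1$ in which any $2j-1$ coordinates of a uniform codeword are independent and uniform. It is the dual of the extended BCH code of designed distance $2j$ [19].

Put $\rho=(j-1)b+2$ and $\Gamma=\mathbb F_2^\rho$, so that $|\Gamma|=r/s$. Form a $\rho\times L$ matrix whose rows are independent uniform codewords. The rows are linearly dependent, so some nonzero $t\in\Gamma$ is orthogonal to every column. Now replace each column, independently with probability $1/2$, by a uniform element of $\Gamma$. Call the law of the resulting columns $\nu$. Under $\nu$, any $2j-1$ columns are independent and uniform.

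Let $m_0=m/r$, and identify the vocabulary with $[s]\times[m_0]\times\Gamma$. The first coordinate of a tag is its *part*. Each image has one list of $L$ tags in each part.

- Under $\mathbb P_0$, all tags are independent and uniform in their parts.
- Under $\mathbb P_1$, first draw a uniform secret $\omega\in\Gamma^{m_0}$. Independently for each list, draw $(v_1,\dots,v_L)\sim\nu$ and uniform $y_1,\dots,y_L\in[m_0]$. The tags of a list in part $g$ are $(g,\,y_a,\,v_a+\omega_{y_a})$.

*Part (a).* Let $p_i$ be the empirical distribution of the $sL$ tags of image $i$. Sample $k$ positions of each image with replacement, and give their tags to the algorithm. Compute
$$\Phi(\hat Q)=\frac1n\sum_i\sum_xp_i(x)\log(m\hat q_i(x)).$$
Decide for $\mathbb P_1$ if $\Phi(\hat Q)>0.03$.

Under $\mathbb P_1$, for each part $g$ and each nonzero $t\in\Gamma$, define a topic supported on part $g$ by
$$q_{g,t}(g,y,v)=\frac sm\Big(1+\frac12(-1)^{t\cdot(v+\omega_y)}\Big).$$
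There are fewer than $r$ of these. Let $c_i$ be the average of the $s$ topics given by the vectors $t$ of its lists.

At each listed tag, $mc_i$ equals $3/2$ with probability $3/4$ and $1/2$ otherwise, independently. The mean of its logarithm exceeds $0.13$. By Hoeffding's inequality, $\Phi(C)\ge0.1$ except with probability $e^{-nsL/700}$. Since $\Phi(C)-\Phi(\hat Q)=\mathrm{KL}(P\|\hat Q)-\mathrm{KL}(P\|C)$, a successful run then has $\Phi(\hat Q)\ge0.05$.

Under $\mathbb P_0$, let $\pi_{ig}$ be the mass that $\hat q_i$ gives to part $g$. We may assume these masses are positive, since otherwise $\Phi(\hat Q)=-\infty$. For $x$ in part $g$, write
$$\log(m\hat q_i(x))=\log(s\pi_{ig})+\log\frac{m\hat q_i(x)}{s\pi_{ig}}.$$
The first term has nonpositive average over the parts, by concavity. The second is at most $\log m$, so the sampled positions contribute at most $k\log m/(sL)\le0.01$ through it.

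Given the sampled positions and $\hat Q$, the remaining tags are independent and uniform in their parts. The product of their ratios $m\hat q_i(x)/(s\pi_{ig})$ has mean one. By Markov's inequality, they contribute at most $0.01$, except with probability $e^{-nsL/100}$. Hence $\Phi(\hat Q)\le0.02$ outside this event.

*Part (b).* Number all positions by $a\in[nsL]$. Write $(y_a,v'_a)$ for the last two coordinates of the tag at position $a$. For $\tau\in\Gamma^{nsL}$, let $w(\tau)$ be the number of its nonzero entries, and put
$$\hat\nu(\tau)=\mathbb E_{v\sim\nu^{\otimes ns}}(-1)^{\sum_a\tau_a\cdot v_a},\qquad I_\tau(y)=\mathbb E_\omega(-1)^{\sum_a\tau_a\cdot\omega_{y_a}}\in\{0,1\}.$$
Fourier inversion gives
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_\tau\hat\nu(\tau)\,I_\tau(y)\,(-1)^{\sum_a\tau_a\cdot v'_a}.$$
The summands are orthogonal under $\mathbb P_0$. Those with $w(\tau)>D$ are orthogonal to every function of degree at most $D$. For $w=w(\tau)\ge1$,
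$$\mathbb E_0I_\tau^2=\mathbb E_0I_\tau=\mathbb E_\omega\prod_{a:\tau_a\ne0}\Big(\frac1{m_0}\sum_{y=1}^{m_0}(-1)^{\tau_a\cdot\omega_y}\Big)\le(w/m_0)^{w/2}.$$
The last step is Hölder's inequality, together with the Khintchine bound $\sqrt{w/m_0}$ on the $L_w$ norm of an average of $m_0$ independent signs.

We have $|\hat\nu(\tau)|\le1$. Moreover, $\hat\nu(\tau)=0$ unless $\tau$ has either no nonzero entry or at least $2j$ of them in each list. Put $\kappa=L|\Gamma|\sqrt{D/m_0}$. By Cauchy–Schwarz, for nonconstant $F$,
$$\frac{|\mathbb E_1F-\mathbb E_0F|^2}{\mathrm{Var}_0F}\le\sum_{0<w(\tau)\le D}\hat\nu(\tau)^2(D/m_0)^{w(\tau)/2}\le\Big(1+\sum_{w\ge2j}\kappa^w\Big)^{ns}-1.$$
Since $L\le r/(4s)$, we have $\kappa^2\le r^5D/(16s^4m)\le1/16$. Therefore $ns\sum_{w\ge2j}\kappa^w\le2ns\kappa^{2j}\le\Delta/2$. The right side is at most $e^{\Delta/2}-1\le\Delta$. ∎

## 6 Conclusions

Tags can be completed in polynomial time from far fewer tags per image than there are topics, for arbitrary topics and under adversarial noise. The price is a larger collection: $s(r/s)^{1/j}$ tags per image call for about $m^j$ images, and the low degree bound matches this trade-off.

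The result is theoretical. Its constants are large, and TCRF returns completed tag distributions rather than topics. Two questions remain open. Our hard instances contain noise, so fewer images may suffice when the topic model is exact. We also do not know whether an efficient algorithm can improve the excess loss from $\sqrt{K/k}$ to $K/k$.
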